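# Short Proofs of Consistency for Predictive Distributions Based on Markov Chain Monte Carlo Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian forecast is commonly computed by averaging conditional distributions along a Markov chain Monte Carlo (MCMC) run. Krüger, Lerch, Thorarinsdottir and Gneiting (2021) establish the consistency of this mixture-of-parameters approximation under the continuous ranked probability score (CRPS), the Dawid–Sebastiani score and the logarithmic score. We give proofs of a few lines each that use only the scalar ergodic theorem and elementary integration theory. For the CRPS, Markov's inequality supplies a dominating function, so that no truncation is needed. For the logarithmic score, a lower bound on the density ratio replaces uniform convergence, which can in fact fail under the assumptions made. As a supplement, we give a necessary and sufficient condition for consistency under the logarithmic score that allows for unbounded support.

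## 1 Introduction

Probabilistic forecasts from Bayesian models account for parameter uncertainty by mixing over the posterior. If $P_{\rm post}$ is the posterior distribution on the parameter space $\Theta$, and $F_c(\cdot\mid\theta)$ is the cumulative distribution function (CDF) of a real-valued outcome given $\theta$, the forecast is

$$F_0(z)=\int_\Theta F_c(z\mid\theta)\,{\rm d}P_{\rm post}(\theta). \tag{1}$$

In practice one has MCMC draws $\theta_1,\dots,\theta_m$ and replaces (1) by the *mixture-of-parameters* estimator (Gelfand and Smith, 1990),

$$\hat F_m(z)=\frac1m\sum_{i=1}^m F_c(z\mid\theta_i). \tag{2}$$

Krüger et al. (2021), henceforth KLTG, ask whether $\hat F_m$ performs as well as $F_0$ in the limit when judged by a proper scoring rule. Their main result answers this in two parts. Theorem 1 covers the CRPS and the Dawid–Sebastiani score (DSS) under moment conditions alone, and Theorem 2 covers the logarithmic score (LogS) under regularity conditions. We prove both parts anew.

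For the CRPS, KLTG pass to the stronger Wasserstein distance of order 1. They split an integral at a truncation level, treat three terms separately, and take an iterated limit. For empirical CDFs of ergodic sequences, Wasserstein convergence is well known (see Dedecker and Merlevède, 2017). It can also be obtained from the characterization of the Wasserstein topology (Villani, 2009, Theorem 6.9), from the ergodic theorem in Banach spaces (Mourier, 1953), or from the lemma of Scheffé (1947) applied to tail probabilities. These routes establish more than is needed, since the CRPS divergence is weaker than the Wasserstein distance; Modeste and Dombry (2024) compare the two types of distance in general. Our argument takes advantage of the difference. The tail bound $C/|z|$ from Markov's inequality is not integrable at infinity, but its square is, and the CRPS involves only the square.

For the logarithmic score, KLTG combine a lemma of Kullback with a uniform law of large numbers from empirical process theory. However, the score penalizes $\hat F_m$ only where its density is too small, so a lower bound suffices. We obtain one by the covering device of Wald (1949), which also underlies one-sided uniform laws of large numbers (Ferguson, 1996, Chapter 16) and is closely related to ergodic theorems for semicontinuous functions (Korf and Wets, 2001; Choirat et al., 2003). All our tools are thus classical. What we contribute is the shorter route, and none of the results just cited is assumed.

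Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses them. Appendix A contains the complete proof of the main result. Appendices B and C hold supplementary material on which that proof does not depend.

## 2 Formal Setting

### 2.1 Score divergences

The divergence $d_{\rm S}(F,G)$ of a proper scoring rule S is the expected excess penalty for issuing $F$ when the outcome has distribution $G$ (Gneiting and Raftery, 2007). Writing $f,g$ for densities, $\mu$ for means and $\sigma^2$ for variances, we work with

$$d_{\rm CRPS}(F,G)=\int_{\mathbb R}\bigl(F(z)-G(z)\bigr)^2\,{\rm d}z,\qquad d_{\rm LogS}(F,G)=\int g(z)\log\frac{g(z)}{f(z)}\,{\rm d}z,$$

and

$$d_{\rm DSS}(F,G)=\frac{\sigma_G^2}{\sigma_F^2}-\log\frac{\sigma_G^2}{\sigma_F^2}+\frac{(\mu_F-\mu_G)^2}{\sigma_F^2}-1. \tag{3}$$

All three are nonnegative. The *natural domain* consists of the distributions with finite mean for the CRPS, those with a density for the LogS, and those with finite, positive variance for the DSS.

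### 2.2 Consistent approximations

Following KLTG, we call an approximation *consistent relative to* S *at* $F_0$ if, with probability one, it eventually lies in the natural domain and its divergence from $F_0$ tends to zero as $m\to\infty$. The only requirement on the sampler is theirs.

**(A)** The draws $\theta_1,\theta_2,\dots$ form a stationary ergodic sequence with marginal distribution $P_{\rm post}$.

Under (A), the ergodic theorem (Birkhoff, 1931) states that

$$\frac1m\sum_{i=1}^m g(\theta_i,\dots,\theta_{i+k-1})\longrightarrow \mathbb E\,g(\theta_1,\dots,\theta_k)$$

almost surely, for every $k\ge 1$ and every integrable real function $g$. Taking $k=1$ and $g(\theta)=\int h\,{\rm d}F_c(\cdot\mid\theta)$, we see that for every $F_0$-integrable function $h$, almost surely, $h$ is integrable under every $\hat F_m$ and

$$\int h\,{\rm d}\hat F_m\longrightarrow\int h\,{\rm d}F_0. \tag{4}$$

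When discussing the logarithmic score, we suppose that the conditional distributions have jointly measurable densities $f_c(z\mid\theta)$. The densities of (1) and (2) are then

$$f_0(z)=\int_\Theta f_c(z\mid\theta)\,{\rm d}P_{\rm post}(\theta),\qquad \hat f_m(z)=\frac1m\sum_{i=1}^m f_c(z\mid\theta_i). \tag{5}$$

## 3 Consistency results

Theorems 1 to 3 are due to KLTG and carry their numbering.

### 3.1 Mixture-of-parameters estimator

**Theorem 1 (CRPS and DSS).** *Let (A) hold. If $F_0$ has finite mean, then $\hat F_m$ is consistent relative to the CRPS at $F_0$. If $F_0$ has finite, positive variance, then $\hat F_m$ is consistent relative to the DSS at $F_0$.*

The result for the logarithmic score uses the following condition.

**(B)** The support of $F_0$ is a compact interval $\Omega$. On $\Omega$, the density $f_0$ in (5) is continuous and strictly positive, and $f_c(\cdot\mid\theta)$ is continuous for each $\theta$.

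**Theorem 2 (logarithmic score).** *If (A) and (B) hold, then $\hat F_m$ is consistent relative to the logarithmic score at $F_0$.*

Our wording of (B) makes two conventions of KLTG explicit. Their bounded interval is taken to be closed, in line with the restriction to compact sets announced in their Section 2.2. Also, $f_0$ is given by (5) at every point of $\Omega$, as it is in their proof. Example 1 in Appendix B shows that the theorem is false if either convention is dropped.

### 3.2 Empirical CDF-based approximation

Instead of using (2), one may draw $X_i$ from $F_c(\cdot\mid\theta_i)$, independently given the chain. For a Markov chain satisfying (A), the sequence $(X_i)$ is stationary and ergodic with marginal distribution $F_0$ (Genon-Catalot et al., 2000, Proposition 3.1).

**Theorem 3 (empirical CDF).** *If $(X_i)$ is stationary and ergodic with marginal distribution $F_0$, then both conclusions of Theorem 1 hold for the empirical CDF of $X_1,\dots,X_m$.*

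No separate argument, and no Glivenko–Cantelli theorem, is needed here. The statement is Theorem 1 with $\Theta=\mathbb R$, $\theta_i=X_i$, $P_{\rm post}=F_0$, and $F_c(\cdot\mid\theta)$ the point mass at $\theta$.

### 3.3 Logarithmic score beyond condition (B)

KLTG expect Theorem 2 to hold under weaker conditions. The following supplement, proved in Appendix C, identifies exactly when its conclusion holds.

**Proposition (criterion for the logarithmic score).** *Let (A) hold. Then $\hat F_m$ is consistent relative to the logarithmic score at $F_0$ if, and only if, there is a $k\ge 1$ such that $d_{\rm LogS}(\hat F_k,F_0)$ is finite with positive probability.*

For instance, suppose that the conditional distributions are Gaussian, $f_0$ is bounded, and $F_0$ has finite variance. Then the criterion holds with $k=1$, because $\log(f_0/\hat f_1)$ is bounded above by a quadratic polynomial. This covers the Student $t$ design in Section 4 of KLTG without truncation of the support.

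## 4 Discussion

In each case the proof becomes shorter because it verifies only what the scoring rule requires. The DSS requires convergence of two moments, and these are ergodic averages already. For the CRPS, weak convergence and bounded first absolute moments suffice. This is strictly less than Wasserstein convergence: the distribution with mass $1/m$ at $m$ and the rest at zero has Wasserstein distance 1 from the point mass at zero, but CRPS divergence $1/m$.

For the logarithmic score, the simplification also closes a gap. The uniform law invoked by KLTG (van der Vaart, 2000, Theorem 19.4 and Example 19.8) concerns independent draws and requires $\sup_z f_c(z\mid\theta)$ to be integrable. Condition (B) does not ensure this, and Example 2 in Appendix B shows that uniform convergence of $\hat f_m$ can fail even for independent draws. Our proof uses local infima of the densities, which are automatically integrable.

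Like the original results, ours give no rates of convergence. These would require quantitative assumptions on the dependence in the chain.

## Appendix A Consistency of the mixture-of-parameters estimator

### Proof of Theorem 1

For the CRPS, apply (4) to $h(x)=|x|$ and to $h(x)=\mathbb 1\{x\le q\}$ for all rational $q$, and fix a sample path outside the countably many exceptional null sets. Then the first absolute moments of $F_0$ and of all the $\hat F_m$ have a common finite bound $C$. Moreover, $\hat F_m\to F_0$ at the rationals. By monotonicity, convergence holds at every continuity point of $F_0$, and so almost everywhere.

By Markov's inequality, the interval $[0,C/|z|]$ contains both $\hat F_m(z)$ and $F_0(z)$ if $z<0$, and both $1-\hat F_m(z)$ and $1-F_0(z)$ if $z>0$. Hence

$$\bigl(\hat F_m(z)-F_0(z)\bigr)^2\le\min\bigl(1,\,C^2/z^2\bigr),$$

and dominated convergence gives $d_{\rm CRPS}(\hat F_m,F_0)\to0$.

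For the DSS, apply (4) to $h(x)=x$ and $h(x)=x^2$. Almost surely, the mean and variance of $\hat F_m$ are finite and converge to those of $F_0$. The variance is therefore eventually positive, and the divergence (3) tends to zero. ∎

*Remark.* The Wasserstein convergence that KLTG obtain along the way is not part of the theorem, but Scheffé's argument recovers it on the same sample paths. Put $T_m=|\hat F_m-\mathbb 1_{[0,\infty)}|$ and $T_0=|F_0-\mathbb 1_{[0,\infty)}|$. The integrals of these functions are the first absolute moments, so $\int T_m\to\int T_0$. Since $(T_0-T_m)_+\le T_0$, dominated convergence yields

$$\int|\hat F_m-F_0|=\int|T_m-T_0|=2\int(T_0-T_m)_++\int T_m-\int T_0\longrightarrow0 .$$

### Proof of Theorem 2

Fix $c\in(0,1)$. For a nonempty, relatively open set $U\subseteq\Omega$, let

$$g_U(\theta)=\inf_{x\in U}\frac{f_c(x\mid\theta)}{f_0(x)}\ \ge 0 .$$

By continuity the infimum may be taken over rational $x$, so $g_U$ is measurable. As $U$ runs through the neighborhoods $\Omega\cap(z-1/n,z+1/n)$ of a point $z\in\Omega$, $g_U(\theta)$ increases to $f_c(z\mid\theta)/f_0(z)$, which has posterior mean 1 by (5). By monotone convergence, each $z$ thus has a neighborhood $U$ with $c<\mathbb E\,g_U(\theta_1)\le1$. Finitely many of these neighborhoods cover $\Omega$.

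By the ergodic theorem, almost surely, for all large $m$ and each $U$ in this finite cover,

$$\inf_{x\in U}\frac{\hat f_m(x)}{f_0(x)}\ \ge\ \frac1m\sum_{i=1}^m g_U(\theta_i)\ >\ c .$$

For such $m$ we have $\hat f_m\ge cf_0$ on $\Omega$, and so $0\le d_{\rm LogS}(\hat F_m,F_0)\le-\log c$. Letting $c\uparrow1$ along a sequence completes the proof. ∎

## Appendix B Two examples concerning condition (B)

**Example 1 (the conventions in (B) are needed).** For $z\in[0,1]$ and $\theta\in(0,1)$, let $p(z,\theta)=2(z-\theta)/z^2$ if $z>\theta$, and $p(z,\theta)=0$ otherwise. Then $\int_0^1p(z,\theta)\,{\rm d}\theta=1$ for every $z>0$. Let $P_{\rm post}$ have density $\pi(\theta)=\int_0^1p(z,\theta)\,{\rm d}z$, and put $f_c(z\mid\theta)=p(z,\theta)/\pi(\theta)$.

The conditional densities are continuous on $[0,1]$, and $F_0$ is uniform. The mixture density (5) equals 1 on the bounded interval $(0,1]$. On the compact interval $[0,1]$, $F_0$ admits the continuous, positive density 1, which differs from (5) only at zero. Nevertheless, $\hat f_m$ vanishes on $[0,\min_{i\le m}\theta_i]$, so that $d_{\rm LogS}(\hat F_m,F_0)=\infty$ for every $m$.

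**Example 2 (uniform convergence can fail under (A) and (B)).** Let $\theta_i=(u_i,v_i)$ be independent and identically distributed, where $u_i$ is uniform on $[0,1]$, and $v_i\ge2$ is independent of $u_i$ with infinite mean. Writing $\|\cdot\|$ for the distance to the nearest integer, put

$$f_c(z\mid u,v)=v\,\bigl(1-v\|z-u\|\bigr)_+,\qquad z\in[0,1].$$

These are continuous probability densities, and integration over $u$ gives $f_0=1$ everywhere on $[0,1]$. Thus (A) and (B) hold.

However, $\sup_z\hat f_m(z)\ge\hat f_m(u_m)\ge v_m/m$. As $\sum_m\mathbb P(v_m>am)=\infty$ for every $a>0$, the second Borel–Cantelli lemma shows that $\limsup_m\sup_z|\hat f_m(z)-f_0(z)|=\infty$ almost surely.

## Appendix C Criterion for the logarithmic score

The proof applies Jensen's inequality to subsamples, as in monotonicity results for Monte Carlo objectives (Burda et al., 2016; Mattei and Frellsen, 2022), and then uses Fatou's lemma in the manner of Pratt (1960).

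### Proof of the Proposition

The condition is necessary, because a sequence that tends to zero is eventually finite.

For sufficiency, we work on the set where $0<f_0<\infty$, which has full $F_0$-measure, and put $r_m=\hat f_m/f_0$. The function $\ell(t)=\max(-\log t,0)$, with $\ell(0)=\infty$, is convex and nonincreasing, and $\ell(at)\le-\log a+\ell(t)$ for $0<a\le1$. Since $-\log t\le\ell(t)\le t-\log t$ and $\int r_m\,{\rm d}F_0\le1$,

$$d_{\rm LogS}(\hat F_m,F_0)\le\int\ell(r_m)\,{\rm d}F_0\le d_{\rm LogS}(\hat F_m,F_0)+1. \tag{6}$$

Consider the moving averages

$$w_i(z)=\frac1k\sum_{j=i}^{i+k-1}\frac{f_c(z\mid\theta_j)}{f_0(z)} .$$

As $w_1=r_k$, the hypothesis and (6) provide a constant $M<\infty$ such that the events $E_i=\{\int\ell(w_i)\,{\rm d}F_0\le M\}$ have a common probability $p>0$. Let $J_m$ be the set of indices $i\le m-k+1$ for which $E_i$ occurs, and let $N_m$ be its size. By the ergodic theorem, $N_m/m\to p$ almost surely.

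Each draw enters at most $k$ of the moving averages, so $mr_m\ge\sum_{i\in J_m}w_i$. Once $N_m\ge1$, the properties of $\ell$ give

$$\ell(r_m)\le G_m:=\log\frac m{N_m}+\frac1{N_m}\sum_{i\in J_m}\ell(w_i).$$

Define $G(z)=-\log p+\mathbb E\,[\ell(w_1(z))\mid E_1]$. By Fubini's theorem, $\int G\,{\rm d}F_0\le M-\log p<\infty$.

For $F_0$-almost every $z$, the ergodic theorem gives $r_m(z)\to1$ and $G_m(z)\to G(z)$ almost surely. By Fubini's theorem again, with probability one both limits hold $F_0$-almost everywhere. Applied to the bounded variables that equal $\int\ell(w_i)\,{\rm d}F_0$ on $E_i$ and zero otherwise, the ergodic theorem also gives $\int G_m\,{\rm d}F_0\to\int G\,{\rm d}F_0$ almost surely.

Fatou's lemma for the nonnegative functions $G_m-\ell(r_m)$ now yields

$$\int G\,{\rm d}F_0\le\int G\,{\rm d}F_0-\limsup_{m\to\infty}\int\ell(r_m)\,{\rm d}F_0 .$$

Hence $\int\ell(r_m)\,{\rm d}F_0\to0$ almost surely, and consistency follows from (6). ∎
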